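\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathsf T}
\newcommand{\one}{\mathbf 1}
\newcommand{\rcon}{\rho_{n,\A^{con}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\He}{He}

\begin{document}

\title[Dimension growth rates for individual distributions]{Necessary dimension growth rates for individual distributions in the Central Limit Theorem over convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The known optimal dimension growth rates for the Central Limit Theorem (CLT) over convex sets concern least favourable distributions. We give a necessary condition for individual distributions. Consider $n$ iid copies of a vector $X\in\R^d$ with mean zero and identity covariance. Assume that $d=o(n)$ and $\E\|X\|^2\one\{\|X\|>\sqrt n\}\to0$. We prove that the CLT over convex sets forces $\E\langle\bar X,\bar X'\rangle^3=o(n)$ and $\E\langle\bar X,\bar X'\rangle^4=o(n^2)$, where $\bar X,\bar X'$ are independent copies of $X$ truncated at norm $\sqrt n$. This follows from a reverse Berry--Esseen inequality with absolute constants. The two conditions are also sufficient once a fixed Gaussian component is added to the summands. A lattice example shows that they are not sufficient in general. The main tool is that every cubic Hermite polynomial, and every quartic one whose tensor is positive semidefinite as a form on matrices, has dimension-free correlation with some convex set.
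\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The Central Limit Theorem (CLT) allows one to replace the law of a normalized sum by a Gaussian law. When the dimension $d$ increases with the sample size $n$, the replacement can fail, and the point at which it fails depends both on the sets considered and on the distribution of the summands. The optimal rates in the literature describe the least favourable distribution in a moment class. They say little about the other members of the class, which leads to the question
\begin{center}
``\textit{Given the distribution of the summands, which growth rates of $d$\\ are incompatible with the CLT over convex sets?}''
\end{center}

Let $X,X_1,\dots,X_n$ be independent and identically distributed (iid) vectors in $\R^d$ with $\E X=0$ and $Var(X)=I_d$. Their distribution may depend on $n$ and $d$. Put $T_n=n^{-1/2}\sum_{i=1}^nX_i$ and let $Z\sim N(0,I_d)$. For a collection $\A$ of Borel sets define
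\[
\rho_{n,\A}=\sup_{A\in\A}\big|\PP(T_n\in A)-\PP(Z\in A)\big|.
\]
The CLT holds over $\A$ if $\rho_{n,\A}\to0$. Three collections will appear:
\begin{enumerate}[label=(\roman*)]
\item $\A^{hs}$, the half spaces,
\item $\A^{ball}$, the Euclidean balls,
\item $\A^{con}$, the Borel convex sets.
\end{enumerate}
For vectors, matrices and tensors, $\langle\cdot,\cdot\rangle$ is the entrywise inner product and $\|\cdot\|$ is the associated norm. We write $\|\cdot\|_{op}$ for the operator norm, $\|Y\|_2=(\E\|Y\|^2)^{1/2}$, and $\preceq$ for the order on symmetric matrices. Constants $c,C$, and those implicit in $\lesssim$ and $O(\cdot)$, are absolute unless a subscript says otherwise.

Bentkus \cite{Be} proved $\rcon\lesssim d^{1/4}\E\|X\|^3/\sqrt n$; see also Rai\v c \cite{Ra}. Under bounded fourth moments of the coordinates, Fang and Koike \cite{FK} reached dimensions of order $n^{2/5}$. Choudhury and Das \cite{CD} studied necessity. They constructed a distribution with bounded fourth moments for which the CLT over $\A^{hs}$ or $\A^{ball}$ requires $d=o(\sqrt n)$, and one with fourth moments of order $d^3$ for which the CLT over $\A^{con}$ requires $d=o(n^{2/5})$. They conjectured that the latter rate is also necessary for some distribution with bounded fourth moments. Since then Ling \cite{Li} has removed the factor $d^{1/4}$ from Bentkus' bound, and Zhilova \cite{Zh1} has proved $\rcon\lesssim(\E\|X\|^4/n)^{1/2}$, with a matching simplex example. So the worst-case rate under bounded fourth moments is $d=o(\sqrt n)$, and the conjecture does not hold.

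The lower bounds in these works are for specially constructed distributions. Lower bounds for a general distribution are classical in fixed dimension (cf.\ Rozovskii \cite{Ro}, Hall and Barbour \cite{HB}), and third and fourth cumulants give optimal rates for real variables in a Wiener chaos \cite{BBNP}. In growing dimension the obstacle is geometric. One has to find a convex set that detects a given moment tensor with no loss depending on $d$.

In this paper we find such sets. Let $\bar X=X\one\{\|X\|\le\sqrt n\}$, let $\bar X'$ be an independent copy of $\bar X$, and put
\begin{equation}\label{eq:def}
\begin{gathered}
\beta_j=\E\langle\bar X,\bar X'\rangle^j=\|\E\bar X^{\otimes j}\|^2,\\
\Delta_n=\sqrt{\frac{\beta_3}{n}}+\frac{\sqrt{\beta_4}}{n},\qquad
\tau_n=\frac dn+\E\|X\|^2\one\{\|X\|>\sqrt n\}.
\end{gathered}
\end{equation}
Apart from the truncation, $\beta_3$ is Mardia's skewness \cite{Ma} and $\beta_4$ is Koziol's kurtosis \cite{Ko}. Our main result is that every distribution with mean zero and identity covariance satisfies
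\[
\rcon\ge c\min\{1,\Delta_n\}-C\tau_n .
\]
Thus, whenever $\tau_n\to0$, the CLT over convex sets requires $\beta_3+\sqrt{\beta_4}=o(n)$. For bounded coordinates this covers every distribution throughout the range $d=o(n)$, whereas the necessity results of \cite{CD} and \cite{Zh1} assert the existence of a distribution. We also show that the lower bound has the exact order, up to $O(\tau_n)$, when a fixed Gaussian component is added to the summands.

Section \ref{sec:con} states these results and derives them from a theorem on Hermite polynomials, which is proved in Section \ref{sec:her}. Section \ref{sec:lat} shows that the necessary condition is not always sufficient. Section \ref{sec:dis} contains examples and open questions.

\section{Convex sets}\label{sec:con}

In this section we bound $\rcon$ from below in terms of the quantities in \eqref{eq:def}. No moment beyond the second is assumed.

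\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $n,d\ge1$ and every distribution of $X$ with $\E X=0$ and $Var(X)=I_d$,
\[
\rcon\ge c\min\{1,\Delta_n\}-C\tau_n .
\]
In particular, if $\tau_n\to0$ and $\rcon\to0$, then $\beta_3=o(n)$ and $\beta_4=o(n^2)$.
\end{theorem}

For $0\le\sigma<1$ let $T_n^\sigma=\sqrt{1-\sigma^2}\,T_n+\sigma G$, where $G\sim N(0,I_d)$ is independent of everything else. This is distributed as the normalized sum of $n$ copies of $\sqrt{1-\sigma^2}X+\sigma G$. Let $\rcon^\sigma$ be its distance from $Z$ over convex sets, and let $d_{TV}$ denote the distance over all Borel sets.

\begin{theorem}\label{thm:smooth}
Let $X$ be as in Theorem \ref{thm:main} and let $0<\sigma<1$. Then
\[
c_\sigma\min\{1,\Delta_n\}-C\tau_n\le\rcon^\sigma\le d_{TV}(T_n^\sigma,Z)\le C_\sigma(\Delta_n+\tau_n).
\]
In particular, if $\sigma$ is fixed and $\tau_n\to0$, then $\rcon^\sigma\to0$ if and only if $\beta_3=o(n)$ and $\beta_4=o(n^2)$.
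\end{theorem}

Let $\He_j(x)=(-1)^je^{\|x\|^2/2}\nabla^je^{-\|x\|^2/2}$ be the Hermite tensors. The proof uses Lindeberg's replacement method and Theorem \ref{thm:her} below.

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:smooth}]
Let $\xi_i=X_i/\sqrt n$, and let $\zeta_i\sim N(0,I_d/n)$ be independent of each other and of the $\xi_i$. Put
\[
\mathsf M_j=n\E\big[\xi_1^{\otimes j}\one\{\|\xi_1\|\le1\}\big],\qquad V_i=\sum_{l<i}\xi_l+\sum_{l>i}\zeta_l .
\]
Then $\|\mathsf M_j\|^2=n^{2-j}\beta_j$. Hence $\Delta_n=\|\mathsf M_3\|+\|\mathsf M_4\|$. Also $\|\mathsf M_j\|\le\|\mathsf M_4\|$ for $j\ge4$, because $|\langle\bar X,\bar X'\rangle|\le n$.

Call a function $\psi$ \emph{$s$-smooth} if $\|\nabla^j\psi(x)\|\le\sqrt{j!}\,s^j$ for all $x$ and all $j\ge0$. Such a function equals its Taylor series everywhere, and
\begin{equation}\label{eq:step}
n\E\big[\psi(x+\xi_1)-\psi(x+\zeta_1)\big]=\sum_{j\ge3}\frac{\langle\mathsf M_j,\nabla^j\psi(x)\rangle}{j!}+O\big((s^2+s^4)\tau_n\big).
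\end{equation}
Indeed, the terms of order at most two cancel. On $\{\|\xi_1\|>1\}$ the remainder after the second order term is at most $\sqrt2s^2\|\xi_1\|^2$. By the heat equation, the expected remainder for $\zeta_1$ is at most $n^{-2}\sup|\langle I_d\otimes I_d,\nabla^4\psi\rangle|\lesssim s^4d/n^2$.

For a Borel set $A$ and $s>0$ put $a=s/\sqrt{1+s^2}$ and $\phi(x)=\PP(ax+\sqrt{1-a^2}\,G\in A)$. We have
\[
\nabla^j\phi(x)=s^j\,\E\big[\one_A(ax+\sqrt{1-a^2}\,G)\He_j(G)\big],
\]
so $\phi$ is $s$-smooth by Bessel's inequality. Take $a=\sqrt{1-\sigma^2}$, apply \eqref{eq:step} at $x=V_i$ and sum over $i$. This proves the upper bound in Theorem \ref{thm:smooth}.

For the lower bounds let $0\le\sigma<1$; we may assume $\Delta_n>0$. Suppose that $s\le\min\{1/2,\sqrt{1-\sigma^2}\}$ and that $u:=s^3\|\mathsf M_3\|+s^4\|\mathsf M_4\|\le1$. Put
\[
\psi=\tfrac16\langle\mathsf M_3,\nabla^3\phi\rangle+\tfrac1{24}\langle\mathsf M_4,\nabla^4\phi\rangle .
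\]
The same summation gives
\[
\E\phi(T_n)-\E\phi(Z)=\frac1n\sum_{i=1}^n\E\psi(V_i)+O(su+\tau_n).
\]
Since $\|\nabla^j\psi\|\le\sqrt{(j+4)!}\,s^ju$, the function $\psi/(Cu)$ is $2s$-smooth. By \eqref{eq:step}, replacing all the $\xi_l$ in $V_i$ by $\zeta_l$ changes $\E\psi(V_i)$ by $O(u^2+u\tau_n)$. Adding the missing summand $\zeta_i$ changes it by $O(u\sqrt d/n)$. Moreover $\E\nabla^j\phi(Z)=a^j\E[\one_A(Z)\He_j(Z)]$. Therefore
\begin{equation}\label{eq:edge}
\E\phi(T_n)-\E\phi(Z)=\sum_{j=3}^4\frac{a^j}{j!}\E\big[\one_A(Z)\langle\mathsf M_j,\He_j(Z)\rangle\big]+O(su+u^2+\tau_n).
\end{equation}

If $A$ is convex, the left side is at most $\rcon^\sigma$ in absolute value. To see this, write $aT_n+\sqrt{1-a^2}\,G$ in distribution as a multiple of $T_n^\sigma$ plus an independent Gaussian vector, and condition on that vector.

For every matrix $B$ we have $\langle\mathsf M_4,B\otimes B\rangle=n^{-1}\E(\bar X^\top B\bar X)^2\ge0$. So Theorem \ref{thm:her} applies to both $\mathsf M_3$ and $\mathsf M_4$, and we can choose a convex $A$ for which one of the two terms of the sum in \eqref{eq:edge} has absolute value at least $c_1u$. Replacing $A$ by $-A$ changes the sign of the cubic term only, so we may assume that the two terms do not have opposite signs. Thus
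\[
\rcon^\sigma\ge c_1u-C_1(su+u^2+\tau_n).
\]
Let $s_0=\min\{1/2,\sqrt{1-\sigma^2},c_1/(4C_1)\}$ and take the largest $s\le s_0$ for which $u\le s_0$. Then $u\ge s_0^4\min\{1,\Delta_n\}$ and $\rcon^\sigma\ge c_1u/2-C_1\tau_n$. The case $\sigma=0$ is Theorem \ref{thm:main}.
\end{proof}

\section{Hermite polynomials}\label{sec:her}

In this section we construct the convex sets used above. De and Servedio \cite{DS} start from a convex set and bound its low-degree Hermite weight from below. Here the polynomial is given and the set has to be found. For a symmetric tensor $\T$ of order $k$, the Cauchy--Schwarz inequality gives $|\E\one_A(Z)\langle\T,\He_k(Z)\rangle|\le\sqrt{k!}\,\|\T\|$ for all Borel sets $A$. The next theorem gives two cases in which convex sets attain this order.

\begin{theorem}\label{thm:her}
Let $\T$ be a symmetric tensor of order $k$ on $\R^d$. Suppose that $k=3$, or that $k=4$ and $\langle\T,B\otimes B\rangle\ge0$ for all $d\times d$ matrices $B$. Then there is a closed convex set $A\subset\R^d$ with
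\[
\big|\E\big[\one_A(Z)\langle\T,\He_k(Z)\rangle\big]\big|\ge c\|\T\|,
\]
where $c>0$ is an absolute constant.
\end{theorem}

The set will come from a smoothed maximum of convex quadratic functions indexed by sign vectors. The singular values of $\T$ can be spread over many scales, and selecting one scale would lose a power of $\log d$. We therefore give each sign its own smoothing parameter.

Put $t_m=2^{-m}$ for $m\ge0$. We consider sign vectors $z\in\{-1,1\}^r$ in which each coordinate has a \emph{level} $m\ge0$. Coordinates are listed in nondecreasing order of level. We put $a_i=t_m$ if $i$ has level $m$, and $\Lambda=\operatorname{diag}(a_i)$. A sequence $(W_m)$ of functions of $z$ is \emph{adapted} if $W_m$ depends only on the signs of level at most $m$. A matrix function $M(z)$ is \emph{$\eps$-admissible} if it is a finite sum $\sum_mt_m\Phi_m$, where $(\Phi_m)$ is adapted, $\Phi_m\succeq0$ and $\sum_m\Phi_m\preceq\eps I$. Such matrices will act on vectors $v=(y,w)\in\R^d\times\R^d$, and their blocks are denoted by $M_{yy}$, $M_{yw}$ and so on.

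We need three lemmas. The recursion in the first has the form used in the Parisi formula \cite{Pa}, and the normalization is that of entropic optimal transport \cite{Le}. We use two standard facts about a probability density $e^{-U}$ with $\nabla^2U\succeq\alpha I$, $\alpha>0$. Its covariance is at most $\alpha^{-1}I$ \cite{BL}. It also satisfies the logarithmic Sobolev inequality: relative entropy with respect to it is at most $1/(2\alpha)$ times relative Fisher information \cite[Section 5.7]{BGL}.

\begin{lemma}\label{lem:gibbs}
Let $\omega=(x,v^1,v^2)$ be standard Gaussian in $\R^r\times\R^{2d}\times\R^{2d}$, with $v^j=(y^j,w^j)$, and let $\omega^{(j)}$ be $\omega$ with $v^j$ removed. Let $0\le\kappa\le1/3$, and let $M^j$ be $\eps_j$-admissible with $\eps_j\le1/2$, $j=1,2$. There are a convex function $F(\omega)$ of at most quadratic growth and a coupling of $\omega$ with a uniform sign vector $z$ with the following properties. Here $\mathcal E=\|M^1\|_2^2+\|M^2\|_2^2$,
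\[
\mu_i=\E[z_i\mid z_{<i},\omega],\qquad D_i=\E[\,\cdot\mid z_{\le i},\omega]-\E[\,\cdot\mid z_{<i},\omega].
\]
\begin{enumerate}[label=(\alph*)]
\item $\E[v^jv^{j\top}\mid z,\omega^{(j)}]\preceq(1+2\eps_j)I$.
\item $\|\nabla F\|_2^2\le\kappa^2\|\Lambda\|^2+2\mathcal E$. The function $F$ does not depend on $x$ if $\kappa=0$, nor on $v^j$ if $M^j=0$.
\item If the matrix $L$ is a polynomial function of $\omega^{(j)}$, then
\[
\big|\E[F\,y^{j\top}Lw^j]-\E\langle M^j_{yw},L\rangle\big|\le\sqrt{2\eps_j}\,\|L\|_2\|M^j\|_2 .
\]
\item If the matrix $L$ is a function of $z_{\le i}$, then
\[
\E[y^{1\top}Lw^1]=\sum_{l\le i}a_l^{-1}\E\big\langle D_l(M^1_{yy}y^1+M^1_{yw}w^1),Lw^1\big\rangle .
\]
\item $\sum_ia_i^2\,\E(\mu_i-\tanh\kappa x_i)^2\le4\mathcal E$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $v=(v^1,v^2)$ and $M=M^1\oplus M^2$. For $h:\{-1,1\}^r\to\R$ define functions $F_i(z_{\le i},\omega)$ by
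\[
F_r=\kappa\langle\Lambda z,x\rangle+\tfrac12v^\top M(z)v-h(z),\qquad
F_{i-1}=a_i\log\Big(\frac12\sum_{z_i=\pm1}e^{F_i/a_i}\Big).
\]
All of them are convex in $\omega$. Put $F=F_0$. Given $\omega$, draw the signs in order, with $\PP(z_i\mid z_{<i},\omega)=\frac12e^{(F_i-F_{i-1})/a_i}$. Differentiating the recursion gives
\[
\nabla F_i=\E[\nabla F_r\mid z_{\le i},\omega],\qquad \partial F/\partial h(z)=-\PP(z\mid\omega).
\]
The function $h\mapsto\E F+2^{-r}\sum_zh(z)$ is unchanged when a constant is added to $h$. It is coercive on $\{\sum_zh(z)=0\}$, because $\E F\ge-\min h-\sum_ia_i\log2$. Let $h$ be a minimizer. The first order condition says that $z$ is uniform. Consequently, given $z_{\le i}$, the vector $\omega$ has density $\exp\sum_{l\le i}(F_l-F_{l-1})/a_l$ with respect to the Gaussian measure. The gradient of its logarithm is
\[
S_i=\sum_{l\le i}a_l^{-1}D_l\nabla F_r .
\]
Gaussian integration by parts in $y^1$ gives (d).

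For (a) put $b_i=a_{i+1}^{-1}-a_i^{-1}\ge0$, with $a_0^{-1}=0$. The logarithm of the density given all of $z$ is $\sum_{i=0}^{r-1}b_i(F_r-F_i)$. Write $M^j=\sum_mt_m\Phi_m$. If $t_m>a_{i+1}$, then $\Phi_m$ depends only on $z_{\le i}$, so its quadratic form passes unchanged through the recursion from $F_r$ to $F_i$. What remains of $F_i$ is convex. Hence
\[
\nabla^2_{v^j}\sum_ib_i(F_r-F_i)\preceq\sum_mt_m\Phi_m\sum_{i:\,a_{i+1}\ge t_m}b_i\preceq\sum_m\Phi_m\preceq\eps_jI .
\]
The conditional law of $v^j$ given $(z,\omega^{(j)})$ therefore has covariance at most $(1-\eps_j)^{-1}I$. It is even, because every $F_i$ is even in $v^j$. This proves (a). It follows that $\|Mv\|_2^2\le2\mathcal E$, and (b) follows by Jensen's inequality.

If $0\preceq\Sigma\preceq(1+2\eps)I$, then
\begin{equation}\label{eq:sig}
(\Sigma-I)^2\preceq2\eps I+(1-2\eps)(I-\Sigma).
\end{equation}
Let $\Sigma$ be the conditional expectation in (a), and let $\hat L=\left(\begin{smallmatrix}0&L\\0&0\end{smallmatrix}\right)$. Integration by parts in $y^j$ gives $\E[F\,y^{j\top}Lw^j]=\E\tr(\hat L\Sigma M^j)$. Since $\E[\Sigma\mid\omega^{(j)}]=I$, inequality \eqref{eq:sig} gives $\|\hat L(\Sigma-I)\|_2^2\le2\eps_j\|L\|_2^2$. This proves (c).

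For (e), compare our coupling with the one in which the signs are independent given $\omega$, with means $\tanh\kappa x_l$. There too $z$ is uniform. Given $z_{\le i}$, the vector $\omega$ then has the log-concave density $\prod_{l\le i}e^{\kappa z_lx_l}/\cosh\kappa x_l$ with respect to the Gaussian measure. Let $S_i^0$ be the gradient of its logarithm, and put $\nu_l=\mu_l-\tanh\kappa x_l$. Writing $z_l=(z_l-\mu_l)+\nu_l+\tanh\kappa x_l$ in $\nabla_xF_r=\kappa\Lambda z$, we find
\[
S_i-S_i^0=\Big(-\kappa\nu_{\le i}+\kappa\sum_{l\le i}a_l^{-1}D_l(\Lambda\nu),\ \ \sum_{l\le i}a_l^{-1}D_l(Mv)\Big),
\]
where $\nu_{\le i}$ is padded with zeros. Let $K_i$ be the relative entropy of the law of $(z_{\le i},\omega)$ under our coupling with respect to its law under the other. The chain rule and Pinsker's inequality give $\sum_{l\le i}\E\nu_l^2\le2K_i$. The logarithmic Sobolev inequality, applied given $z_{\le i}$, gives $2K_i\le\|S_i-S_i^0\|_2^2$. By orthogonality of martingale differences,
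\[
\sum_{l\le i}\E\nu_l^2\le\sum_{l\le i}\Big(2\kappa^2\E\nu_l^2+a_l^{-2}\big(2\kappa^2\|D_l(\Lambda\nu)\|_2^2+\|D_l(Mv)\|_2^2\big)\Big).
\]
Multiply by $a_i^2-a_{i+1}^2$, with $a_{r+1}=0$, and sum over $i$. This yields $\|\Lambda\nu\|_2^2\le4\kappa^2\|\Lambda\nu\|_2^2+2\mathcal E$, which implies (e).
\end{proof}

For a matrix $B$ with singular values $\sigma_i$, let $\tail_t(B)=(\sum_i(\sigma_i-t)_+^2)^{1/2}$. This is the distance in $\|\cdot\|$ from $B$ to the set $\{\|\cdot\|_{op}\le t\}$. The next lemma is a truncated form of the noncommutative Khintchine inequality \cite{LP} for the fourth moment.

\begin{lemma}\label{lem:rad}
Let $z$ be uniform and let $B_1,\dots,B_r$ be matrices of the same size. Put $R=[B_1\ \cdots\ B_r]$ and $R'=[B_1^\top\ \cdots\ B_r^\top]$. For $t,\delta>0$,
\[
\E\tail_{t/\delta}\Big(\sum_iz_iB_i\Big)^2\lesssim\tail_t(R)^2+\tail_t(R')^2+\delta^2\|R\|^2 .
\]
\end{lemma}

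\begin{proof}
Let $\Pi,\Pi'$ be the spectral projections of $RR^\top,R'R'^\top$ for $[0,4t^2]$, and put $\tilde B_i=\Pi B_i\Pi'$. Then $\sum_i\|B_i-\tilde B_i\|^2\le4\tail_t(R)^2+4\tail_t(R')^2$. Let $S=\sum_iz_i\tilde B_i$. Expanding in pairings, and using $\tr(N^2)\le\|N\|^2$ with $N=\tilde B_i\tilde B_j^\top$ for the crossing pairing, we get
\[
\E\tr(SS^\top)^2\le\tr\Big(\sum_i\tilde B_i\tilde B_i^\top\Big)^2+2\tr\Big(\sum_i\tilde B_i^\top\tilde B_i\Big)^2\le12t^2\|R\|^2 .
\]
Finally, $\tail_{t/\delta}(S)^2\le(\delta/t)^2\tr(SS^\top)^2$.
\end{proof}

\begin{lemma}\label{lem:norm}
Let $W_0,W_1,\dots$ be finitely many matrices with the same number of columns, and let $K,\eta>0$. There are matrices $N_m$ such that $N_m$ is a function of $W_0,\dots,W_m$, the range of $N_m$ lies in that of $W_m$, $\sum_mN_m^\top N_m\preceq I$, and
\[
\sum_m\|W_m-\eta^{-1}t_mN_m\|^2\le2\sum_m\tail_{Kt_m}(W_m)^2+3\eta^2K^2\sum_m\|W_m\|^2 .
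\]
\end{lemma}

\begin{proof}
Obtain $W_m'$ from $W_m$ by capping its singular values at $Kt_m$. Put $Y_m=\eta W_m'/t_m$, $G_m=I+\sum_{l\le m}Y_l^\top Y_l$ and $N_m=Y_mG_m^{-1}$. Expanding $(G_{m-1}^{-1}-G_m^{-1})G_{m-1}(G_{m-1}^{-1}-G_m^{-1})\succeq0$ shows that
\[
N_m^\top N_m=G_m^{-1}(G_m-G_{m-1})G_m^{-1}\preceq G_{m-1}^{-1}-G_m^{-1},
\]
and the right side telescopes from $G_{-1}=I$. Since $(I-G_m^{-1})^2\preceq G_m-I$,
\[
\eta^{-2}t_m^2\|Y_m-N_m\|^2\le t_m^2K^2\sum_{l\le m}\|Y_l\|^2\le\eta^2K^2\sum_{l\le m}4^{l-m}\|W_l\|^2 .
\]
Sum over $m$.
\end{proof}

Lemma \ref{lem:norm} produces admissible matrices as follows. Suppose that $(R_m)$ is an adapted sequence of mutually orthogonal projections on $\R^d$, and that $(W_m)$ is an adapted sequence of $d\times d$ matrices with $W_m=R_mW_m$. Define $M$ by $v^\top Mv=\sum_mt_m\|R_my+N_mw\|^2$. Then $M$ is $2$-admissible, and
\begin{equation}\label{eq:M}
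M_{yy}=\sum_mt_mR_m,\qquad M_{yw}=\sum_mt_mN_m,\qquad\|M\|\le2\|M_{yy}\| .
\end{equation}
The last bound holds because $M=[I\ N]^\top M_{yy}[I\ N]$, where $N=\sum_mN_m$ satisfies $\|N\|_{op}\le1$. As the ranges are orthogonal, the left side of the inequality in Lemma \ref{lem:norm} equals $\|\sum_mW_m-\eta^{-1}M_{yw}\|^2$.

\begin{proof}[Proof of Theorem \ref{thm:her}]
Assume $\|\T\|=1$ and regard $\T$ as a multilinear form. It is enough to find a convex function $F$ of $k$ independent standard Gaussian vectors $g^1,\dots,g^k$, of at most quadratic growth, with
\begin{equation}\label{eq:goal}
\|\nabla F\|_2\le C,\qquad\E[F\,\T(g^1,\dots,g^k)]\ge c .
\end{equation}
Indeed, let $p=\langle\T,\He_k\rangle$ and $g_e=k^{-1/2}\sum_ie_ig^i$ for $e\in\{-1,1\}^k$. By polarization, the average of $e_1\cdots e_k\,p(g_e)$ over $e$ is $k!\,k^{-k/2}\T(g^1,\dots,g^k)$. So for some $e$, the convex function $f(u)=\E[F\mid g_e=u]-\E F$ satisfies $|\E f(Z)p(Z)|\ge c$. The Poincar\'e inequality gives $\E f(Z)^2\le C$, and hypercontractivity gives $\E p(Z)^4\le C$. Since $\E p(Z)=0$,
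\[
\E f(Z)p(Z)=-\int_\R\E\big[p(Z)\one\{f(Z)\le t\}\big]\,dt ,
\]
and the integrand is $O(|t|^{-3/2})$ by the inequalities of H\"older and Chebyshev. An interval of bounded length thus contributes at least $c/2$ in absolute value, and one of the sets $\{f\le t\}$ is as required.

Let $Q_{ij}$ be the inner product of the $i$th and $j$th slices of $\T$, so that $\tr Q=1$. After rotating and discarding the kernel of $Q$, we may assume that $Q$ is diagonal and positive definite. Give coordinate $j$ the level $m$ for which $t_{m+1}<\sqrt{Q_{jj}}\le t_m$. Let $P_m$ be the projection on the coordinates of level $m$, and define $P_{\le m}$ and $P_{\ge m}$ accordingly. Then
\[
\sum_mt_m^2\rank P_m\le4,\qquad P_{\ge m}QP_{\ge m}\preceq t_m^2I .
\]
If $k=4$, let $\mathcal T$ be $\T$ viewed as an operator on matrices. By assumption, $\mathcal T(B)=\sum_\ell\lambda_\ell\langle E_\ell,B\rangle E_\ell$ with $\lambda_\ell>0$, $\sum_\ell\lambda_\ell^2=1$, and orthonormal symmetric matrices $E_\ell$. Note that $Q=\sum_\ell\lambda_\ell^2E_\ell^2$. Give $\ell$ the level $m=m(\ell)$ for which $t_{m+1}<\lambda_\ell\le t_m$, and put
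\[
\Theta=\sum_\ell\lambda_\ell^2\,\|P_{\ge m(\ell)}E_\ell P_{\ge m(\ell)}\|^2 .
\]
We distinguish two cases, using an absolute constant $\delta\in(0,1)$ that is fixed at the end of the first.

\medskip
\noindent\textbf{Case 1: $k=3$, or $k=4$ and $\Theta\le\delta^2$.}
We write the argument for $k=4$. For $k=3$, number the arguments of $\T$ by $2,3,4$ and delete the first argument, and with it $z^1$ and $x^1$, throughout. Put
\[
\T^m=\T(P_{\le m}\,\cdot,\ P_m\,\cdot,\ P_{\ge m}\,\cdot,\ P_{\ge m}\,\cdot).
\]
These tensors have disjoint supports, and $1/12\le\sum_m\|\T^m\|^2\le1$ by the symmetry of $\T$. We use signs $z=(z^1,z^2)\in\{-1,1\}^{2d}$, where $z^1_j$ and $z^2_j$ have the level of coordinate $j$. We also write $\Lambda$ for the diagonal matrix belonging to either half of $z$. The matrices $H_m=\T^m(z^1,z^2,\cdot,\cdot)$ are adapted martingale differences. Let $H=\sum_mH_m$.

\smallskip
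\emph{Singular values.} View $\T^m$ as a matrix whose rows are indexed by a set $J\subset\{2,3,4\}$ of its arguments. If $|J|=1$, its operator norm is at most $t_m$. Suppose $k=4$ and $|J|=2$, and consider the operator
\[
\mathcal T'(B)=\sum_\ell\lambda_\ell\langle P_{\ge m(\ell)}E_\ell P_{\ge m(\ell)},B\rangle E_\ell,\qquad\|\mathcal T'\|^2=\Theta .
\]
If $B$ is supported on the pairs $(i,j)$ whose smaller level is $l$, then $(\mathcal T-\mathcal T')(B)=\sum_{m(\ell)>l}\lambda_\ell\langle E_\ell,B\rangle E_\ell$ has norm at most $t_{l+1}\|B\|$. Summing over $l\ge m$, we see that $\mathcal T-\mathcal T'$ has operator norm at most $t_m$ on matrices $B=P_{\ge m}BP_{\ge m}$. Restrict the decomposition $\mathcal T=(\mathcal T-\mathcal T')+\mathcal T'$ to the disjoint product sets that define the $\T^m$. This gives $\sum_m\tail_{t_m}(\T^m)^2\le\Theta\le\delta^2$ for each such $J$.

For $j=2,3,4$, let $V_m^j$ be the tensor $\T^m(z^1,\cdot,\cdot,\cdot)$, viewed as a matrix with rows indexed by argument $j$. Apply Lemma \ref{lem:rad} to the signs $z^1$, and then, given $z^1$, to the signs $z^2$, for which $R$ and $R'$ are $V_m^3$ and $V_m^4$. We obtain
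\begin{equation}\label{eq:tails}
\sum_m\E\tail_{t_m/\delta}(V_m^j)^2\lesssim\delta^2,\qquad\sum_m\E\tail_{t_m/\delta^2}(H_m)^2\lesssim\delta^2 .
\end{equation}

\smallskip
\emph{An admissible matrix.} Recursively, let $R_m$ be the projection on the span of the left singular vectors of $(I-R_{<m})H_{\le m}$ with singular values above $t_m/\delta^3$. Here $R_{<m}=\sum_{l<m}R_l$ and $H_{\le m}=\sum_{l\le m}H_l$. As $z$ takes finitely many values, $R_{<m}H=H$ for all large $m$. Put $W_m=R_mH_{\le m}$. This is the conditional expectation of $R_mH$ given the signs of level at most $m$, so
\[
\delta^{-6}\sum_mt_m^2\,\E\rank R_m\le\sum_m\|W_m\|_2^2\le\|H\|_2^2\le1 .
\]
The difference $H-\sum_mW_m=\sum_mR_{<m}H_m$ is a sum of martingale differences. By \eqref{eq:tails},
\[
\Big\|H-\sum_mW_m\Big\|_2^2\lesssim\delta^2+\delta^{-4}\sum_mt_m^2\,\E\rank R_{<m}\lesssim\delta^2 .
\]
The choice of $R_{m-1}$ gives $\|R_mH_{\le m-1}\|_{op}\le2t_m/\delta^3$, whence $\tail_{3t_m/\delta^3}(W_m)\le\tail_{t_m/\delta^2}(H_m)$. Lemma \ref{lem:norm} with $K=3\delta^{-3}$ and $\eta=\delta^4$, together with \eqref{eq:M}, gives a $2$-admissible $M$ with
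\[
\|M\|_2\le2,\qquad\|\delta^{-4}M_{yw}-H\|_2\lesssim\delta .
\]
Apply Lemma \ref{lem:gibbs} with $\kappa=1/3$, $M^1=\eps M$ and $M^2=0$, where $0<\eps\le1/4$. Write $x=(x^1,x^2)$ and $v^1=(y,w)$. Parts (b) and (c) give $\|\nabla F\|_2\le C$ and
\begin{equation}\label{eq:case1}
\E[F\,\T(x^1,x^2,y,w)]=\eps\delta^4\Big(\E\langle H(z),\T(x^1,x^2,\cdot,\cdot)\rangle+O(\delta+\delta^{-4}\sqrt\eps)\Big).
\end{equation}

\smallskip
\emph{Comparison with independent signs.} Generate $z$ from iid uniform variables $u_i\in[-1,1]$, independent of $\omega$, by $z_i=\operatorname{sign}(\mu_i-u_i)$. Put $\tilde z_i=\operatorname{sign}(\tanh\kappa x_i-u_i)$. Then $\tilde z$ is uniform and the pairs $(\tilde z_i,x_i)$ are iid and centered. With $\varrho=\E[x_i\tanh\kappa x_i]\in(0,1)$,
\begin{equation}\label{eq:ideal}
\E\langle H(\tilde z),\T(x^1,x^2,\cdot,\cdot)\rangle=\varrho^{k-2}\sum_m\|\T^m\|^2\ge\varrho^2/12 .
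\end{equation}
By part (e), the probabilities $p_i=\PP(z_i\ne\tilde z_i)=\frac12\E|\mu_i-\tanh\kappa x_i|$ satisfy $\sum_ia_i^2p_i\lesssim\eps$. We claim that
\begin{equation}\label{eq:stab}
\|H(z)-H(\tilde z)\|_2\lesssim\delta+\delta^{-2}\eps^{1/4}.
\end{equation}

Write $V_m=V_m^2(z^1)$, so that $H(z)=\sum_mV_m^\top P_mz^2$ when matrices are read as vectors. Apply Lemma \ref{lem:norm} to $(V_m)$ with $K=\delta^{-1}$ and $\eta=\delta^2$. Put $\hat V_m=\delta^{-2}t_mN_m$ and $\hat H(z^1,h)=\sum_m\hat V_m^\top P_mh$ for $h\in\R^d$. Then
\begin{equation}\label{eq:lip}
\|H(z)-\hat H(z)\|_2^2=\sum_m\|V_m-\hat V_m\|_2^2\lesssim\delta^2,\qquad\|\hat H(z^1,h)\|\le\delta^{-2}\|\Lambda h\| .
\end{equation}
The first bound also holds for $\tilde z$, and the second gives $\|\hat H(z^1,z^2-\tilde z^2)\|_2\lesssim\delta^{-2}\sqrt\eps$. This proves \eqref{eq:stab} for $k=3$. For $k=4$ it remains to bound
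\begin{equation}\label{eq:rest}
\hat H(z^1,\tilde z^2)-\hat H(\tilde z^1,\tilde z^2).
\end{equation}

Let $U_l$ be the deterministic matrix whose rows are the slices of $\sum_m\T^m$ in its first argument, at the coordinates of level $l$. These are slices of $\T$ restricted to a common set of entries, so $\|U_l\|_{op}\le t_l$. Apply Lemma \ref{lem:norm} to $(U_l)$ with $K=1$ and $\eta=\delta$. It expresses the linear map $h\mapsto(V_m(h))_m$ as a map of Hilbert--Schmidt norm $O(\delta)$ plus a map bounded by $\delta^{-1}\|\Lambda h\|$. As both $z^1$ and $\tilde z^1$ are uniform, this and \eqref{eq:lip} give
\begin{equation}\label{eq:V}
\sum_m\|\hat V_m(z^1)-\hat V_m(\tilde z^1)\|_2^2\lesssim\delta^2+\delta^{-2}\eps .
\end{equation}

Let $z^1_{[m]}$ denote the coordinates of $z^1$ of level at most $m$. For $j$ of level $m$, put
\[
\gamma_j=\E[\tilde z_j^2\mid\tilde z^2_{<j},\,z^1_{[m]},\,\tilde z^1_{[m]}].
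\]
Since $\tilde z^2$ is uniform given $\tilde z^1$, Pinsker's inequality and the chain rule for mutual information show that
\[
\sum_{j\text{ of level}\le m}\E\gamma_j^2\le2I(\tilde z^2_{[m]};z^1_{[m]}\mid\tilde z^1_{[m]})\le2\operatorname{Ent}(z^1_{[m]}\mid\tilde z^1_{[m]})\lesssim\sum_{i\text{ of level}\le m}\sqrt{p_i}.
\]
Here $\operatorname{Ent}$ is Shannon entropy, and we used that a Bernoulli$(p)$ variable has entropy $O(\sqrt p)$. Multiplying by $t_m^2-t_{m+1}^2$ and summing gives $\|\Lambda\gamma\|_2^2\lesssim\sum_ia_i^2\sqrt{p_i}\lesssim\sqrt\eps$.

Now write $\tilde z^2=(\tilde z^2-\gamma)+\gamma$ in \eqref{eq:rest}. The first part gives a martingale transform, because row $j$ of $\hat V_m(z^1)-\hat V_m(\tilde z^1)$ is determined by the variables on which $\gamma_j$ is conditioned. Its second moment is therefore at most the left side of \eqref{eq:V}. The second part has $\|\cdot\|_2$-norm $O(\delta^{-2}\eps^{1/4})$ by \eqref{eq:lip}. This proves \eqref{eq:stab}.

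By \eqref{eq:case1}, \eqref{eq:ideal} and \eqref{eq:stab},
\[
\E[F\,\T(x^1,x^2,y,w)]\ge\eps\delta^4\big(\varrho^2/12-C\delta-C\delta^{-4}\eps^{1/4}\big).
\]
Fixing first $\delta$ and then $\eps$ as small absolute constants gives \eqref{eq:goal}.

\medskip
\noindent\textbf{Case 2: $k=4$ and $\Theta>\delta^2$.}
We now use one sign $z_\ell$, of level $m(\ell)$, for each eigenvalue. Thus $\lambda_\ell\le a_\ell<2\lambda_\ell$ and $\sum_\ell a_\ell^2\le4$.

\smallskip
\emph{Choice of coefficients.} Put $B_\ell^0=\sum_{l\ge m(\ell)}P_lE_\ell P_{\ge l}$. As $E_\ell$ is symmetric, $\sum_\ell\lambda_\ell^2\langle B^0_\ell,E_\ell\rangle\ge\Theta/2$. Let $r_m$ be the number of signs of level $m$. The map $h\mapsto\sum_{m(\ell)=m}h_\ell B_\ell^0$ is a contraction on $\R^{r_m}$, since within one level the $B^0_\ell$ are restrictions of the $E_\ell$ to a common set of entries.

For an integer $s\ge1$, let $O^m$ be the orthogonal projection on the space of those $h\in\R^{r_m}$ whose image is orthogonal to all $E_{\ell'}$ and $B^0_{\ell'}$ with $m(\ell')<m-s$. For $\ell$ of level $m$ put $B_\ell=\sum_{m(\ell')=m}O^m_{\ell\ell'}B^0_{\ell'}$. Counting codimensions,
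\[
\sum_\ell a_\ell^2\|B_\ell-B_\ell^0\|^2\le2\sum_mt_m^2\sum_{l<m-s}r_l\lesssim4^{-s}.
\]
Fix an absolute $s$ so large that $\sum_\ell\lambda_\ell^2\langle B_\ell,E_\ell\rangle\ge\delta^2/4$. Positivity of $\mathcal T$ and Jensen's inequality give
\begin{equation}\label{eq:Gamma}
\Gamma:=\sum_\ell a_\ell\langle B_\ell,\mathcal T(B_\ell)\rangle\ge\sum_\ell\lambda_\ell^2\langle B_\ell,E_\ell\rangle^2\ge\delta^4/16 .
\end{equation}
The contraction property and the imposed orthogonality give
\begin{equation}\label{eq:B}
\|B_\ell\|\le1,\qquad\|\mathcal T(B_\ell)\|\le2^sa_\ell,\qquad\sum_{\ell'}\langle B_\ell,B_{\ell'}\rangle^2\le2s+1 .
\end{equation}
Moreover, for every $l$,
\begin{equation}\label{eq:var}
\sum_\ell a_\ell^2P_lB_\ell B_\ell^\top P_l\preceq4t_l^2I,\qquad\sum_\ell a_\ell^2B_\ell^\top P_lB_\ell\preceq4t_l^2I .
\end{equation}
Indeed, with $B^0_\ell$ in place of $B_\ell$ these sums are at most $4P_lQP_l$ and $4P_{\ge l}QP_{\ge l}$, and the projections $O^m$ can only decrease them.

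Put $H_m(h)=\sum_{m(\ell)=m}a_\ell h_\ell B_\ell$ and $H(h)=\sum_mH_m(h)$. An omitted argument means $h=z$. The sequence $W_l=P_lH$ is adapted. For $\theta\in(0,1)$, apply Lemma \ref{lem:rad} to $W_l$ using \eqref{eq:var}, and then Lemma \ref{lem:norm} with $K=2/\theta$ and $\eta=\theta^2$. By \eqref{eq:M} with $R_l=P_l$, we obtain a $2$-admissible matrix $M[\theta]$ whose block $M[\theta]_{yy}$ does not depend on $z$, and which satisfies
\[
\|M[\theta]\|_2\le4,\qquad\|\theta^{-2}M[\theta]_{yw}-H\|_2\lesssim\theta .
\]
Apply Lemma \ref{lem:gibbs} with $\kappa=0$, $M^1=\eps M[\theta]$ and $M^2=\eps'M[\theta']$, where $0<\eps'\le\eps\le1/4$. Write $v^1=(y,w)$ and $v^2=(y',w')$. Parts (b) and (c), the latter with $j=2$ and $L=\mathcal T(yw^\top)$, give $\|\nabla F\|_2\le C$ and
\begin{equation}\label{eq:case2}
\E[F\,\T(y,w,y',w')]=\eps'\theta'^2\Big(\E[y^\top\mathcal T(H)w]+O(\theta'+\theta'^{-2}\sqrt{\eps'})\Big).
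\end{equation}
Below, $o(1)$ denotes a quantity that tends to zero as $\eps,\theta\to0$, uniformly in $d$, $\T$, $\theta'$ and $\eps'\le\eps$. We shall prove
\begin{equation}\label{eq:J}
\E[y^\top\mathcal T(H)w]=\eps\theta^2\big(\Gamma+o(1)\big).
\end{equation}
Then \eqref{eq:goal} follows from \eqref{eq:Gamma} and \eqref{eq:case2} by fixing $\eps$ and $\theta$, then $\theta'$, and finally $\eps'$.

\smallskip
\emph{The conditional means are negligible.} By part (e), $\|\Lambda\mu\|_2\lesssim\eps$. Let $V$ be the matrix with columns $B_\ell w$, so that $H(h)w=V\Lambda h$. Put $\hat Q=\sum_\ell a_\ell^2B_\ell B_\ell^\top$. By \eqref{eq:var}, $\|\hat Q^{1/2}P_{\ge m}\|_{op}\le\sum_{l\ge m}2t_l=4t_m$, and hence $\|\hat Q^{1/2}B_\ell\|\le4a_\ell$. Since $w$ is standard Gaussian, this and \eqref{eq:B} give
\[
\|V^\top V\Lambda\|_2^2\le\sum_{\ell,\ell'}a_\ell^2\big(\langle B_\ell,B_{\ell'}\rangle^2+2\|B_\ell^\top B_{\ell'}\|^2\big)\le4(2s+1)+2\sum_{\ell'}\|\hat Q^{1/2}B_{\ell'}\|^2\le C .
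\]
Let $\Pi$ be the spectral projection of $VV^\top$ for $[0,1/\eps]$. Then $\|\Pi V\|_{op}\le\eps^{-1/2}$ and $I-\Pi\preceq\eps VV^\top$. Given $\omega$, the variables $z_\ell-\mu_\ell$ are martingale differences with conditional variances $1-\mu_\ell^2$. Therefore
\begin{gather}
\|\Pi V\Lambda\mu\|_2\lesssim\sqrt\eps,\qquad\|(I-\Pi)V\Lambda(z-\mu)\|_2\lesssim\sqrt\eps,\label{eq:two}\\
\|V\Lambda(z-\mu)\|_2^2=\sum_\ell a_\ell^2\,\E\big[(1-\mu_\ell^2)\|B_\ell w\|^2\big]=\|H\|_2^2+o(1).\label{eq:mart}
\end{gather}
The last step uses $\E[\mu_\ell^2\|B_\ell w\|^2]\le(3\E\mu_\ell^2)^{1/2}$. It follows that $\|\Pi V\Lambda z\|_2^2=\|H\|_2^2+o(1)$. On the other hand, part (a) gives $\|V\Lambda z\|_2^2=\|Hw\|_2^2\le(1+4\eps)\|H\|_2^2$. By Pythagoras' theorem, $\|(I-\Pi)V\Lambda z\|_2=o(1)$. With \eqref{eq:two} this yields $\|V\Lambda\mu\|_2=o(1)$.

The same argument applies, with the same coupling, if the diagonal entries of $\Lambda$ are multiplied by arbitrary fixed signs. Averaging over all choices that are constant on each level, we obtain the second of the bounds
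\begin{equation}\label{eq:drift}
\|H(\mu)w\|_2=o(1),\qquad\sum_m\|H_m(\mu)w\|_2^2=o(1).
\end{equation}
The vectors $H_m(z-\mu)w$ are orthogonal in $L^2$, so \eqref{eq:mart} and \eqref{eq:drift} give $\sum_m\|H_mw\|_2^2=\sum_m\|H_m\|_2^2+o(1)$. Let $\Sigma=\E[ww^\top\mid z]$. Using \eqref{eq:sig} with $2\eps$ in place of $\eps$, we conclude that
\begin{equation}\label{eq:HS}
\sum_m\|H_m(\Sigma-I)\|_2^2=o(1).
\end{equation}

\smallskip
\emph{Proof of \eqref{eq:J}.} Write $M^1_{yw}=\eps\theta^2(H+R)$, so that $\|Rw\|_2\lesssim\theta$ by part (a). Let $D^l$ be the sum of the operators $D_\ell$ over the signs of level $l$. As $M^1_{yy}$ does not depend on $z$,
\[
D^l(M^1_{yy}y+M^1_{yw}w)=\eps\theta^2(H_lw+\chi_l),\qquad\chi_l=D^l\big(H(\mu)w+Rw\big)-H_l(\mu)w .
\]
By \eqref{eq:drift} and orthogonality, $\sum_l\|\chi_l\|_2^2=o(1)$. Put $L_m=t_m^{-1}\mathcal T(H_m)$. By \eqref{eq:B}, $\sum_m\|L_m\|_2^2\le4^{s+1}$, and by part (a), $\|L_mw\|_2^2\le2\|L_m\|_2^2$. Part (d), applied to each $\mathcal T(H_m)$, gives
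\[
\E[y^\top\mathcal T(H)w]=\eps\theta^2\sum_m\sum_{l\le m}2^{l-m}\big(\E\langle H_l\Sigma,L_m\rangle+\E\langle\chi_l,L_mw\rangle\big).
\]
The matrix $(2^{l-m}\one\{l\le m\})$ has operator norm at most $2$. So the terms with $\chi_l$ contribute $o(1)$ to the double sum, and by \eqref{eq:HS} replacing $\Sigma$ by $I$ changes it by $o(1)$. Finally, $\E\langle H_l,L_m\rangle=0$ for $l<m$, and $\sum_m\E\langle H_m,L_m\rangle=\Gamma$. This proves \eqref{eq:J} and the theorem.
\end{proof}

\section{Lattices}\label{sec:lat}

In this section we show that the Gaussian component cannot be dropped from the upper bound in Theorem \ref{thm:smooth}. We use the fact that a Gaussian vector is typically far from a sparse lattice, as in Zhai's lower bound for the Wasserstein distance \cite{Zhai}. What is needed here is a sparse lattice that carries a distribution with small $\beta_4$. Tensor powers of the dual root lattice $E_7^*$ have this property.

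\begin{theorem}\label{thm:lat}
Let $d=7^k$ and $n=11^k$. There are symmetric distributions on $\R^d$ with $Var(X)=I_d$ and $\|X\|=\sqrt d$ such that, as $k\to\infty$,
\[
\tau_n\to0,\qquad\Delta_n\to0,\qquad\rcon\to1 .
\]
\end{theorem}

\begin{proof}
Identify $\R^7$ with the vectors in $\R^8$ whose coordinates sum to zero. The $28$ vectors $u_{ij}=e_i+e_j-\frac14(1,\dots,1)$, $i<j$, have squared norm $3/2$ and mutual inner products $\pm1/2$. Their differences generate the lattice of integer vectors with sum zero, which has covolume $\sqrt8$, and $u_{12}$ has order four modulo this lattice. So the $u_{ij}$ generate a lattice of covolume $2^{-1/2}$.

Let $Y$ be uniform on the vectors $\pm\sqrt{14/3}\,u_{ij}$. Then $\|Y\|^2=7$, and $Var(Y)=I_7$ by permutation invariance. For an independent copy $Y'$,
\[
\E\langle Y,Y'\rangle^4=7^4\Big(\frac1{28}+\frac{27}{28}\cdot\frac1{81}\Big)=\frac{343}3<11^2 .
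\]
Let $X$ be the tensor product of $k$ independent copies of $Y$. Then $X$ is symmetric, $Var(X)=I_d$ and $\|X\|^2=d\le n$. Hence $\tau_n=d/n\to0$, $\beta_3=0$ and $\beta_4=(343/3)^k=o(n^2)$.

The sum $T_n$ lies in a lattice $\mathcal L$ of covolume $h^d$, where $h^2=n^{-1}(2^{-1/7}\cdot14/3)^k$. Since $\sqrt7\cdot2^{-1/7}\cdot14/3>11.1$, we have $h^2\sqrt d\to\infty$. Fix $b>0$, let $S$ be the set of points $v\in\mathcal L$ with $\|v\|^2\le d+b\sqrt d$, and let $A$ be the convex hull of $S$. Both $\|T_n\|^2$ and $\|Z\|^2$ have mean $d$ and variance at most $2d$. In particular $\PP(T_n\in A)\ge1-2/b^2$.

If $x=\sum_i\pi_iv_i$ is a convex combination of points of $S$, then
\[
\sum_i\pi_i\|v_i-x\|^2=\sum_i\pi_i\|v_i\|^2-\|x\|^2\le d+b\sqrt d-\|x\|^2 .
\]
Therefore $\PP(Z\in A)\le2/b^2+\PP(\operatorname{dist}(Z,S)^2\le2b\sqrt d)$. The lattice contains $d$ linearly independent vectors of length $\sqrt{d/n}\le1$. Rounding along their Gram--Schmidt orthogonalization shows that its covering radius is at most $\sqrt d/2$. For large $k$, the Voronoi cells of the points of $S$ thus lie in the centered ball of radius $2\sqrt d$. A ball of radius $t\sqrt d$ has volume at most $(Ct)^d$, so $|S|\le(C/h)^d$. As the Gaussian density is at most one,
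\[
\PP\big(\operatorname{dist}(Z,S)^2\le2b\sqrt d\big)\le\Big(\frac{Cb}{h^2\sqrt d}\Big)^{d/2}\to0 .
\]
Hence $\liminf\rcon\ge1-4/b^2$ for every $b$.
\end{proof}

\section{Discussions}\label{sec:dis}

Theorem \ref{thm:main} reduces the search for a necessary growth rate to the computation of two moments. As an illustration, let $\mathcal S\subset\mathbb F_2^N\setminus\{0\}$ have $d$ elements, let $U$ be uniform on $\mathbb F_2^N$, and put $X=((-1)^{u\cdot U})_{u\in\mathcal S}$. Assume $d=o(n)$. Then $\tau_n\to0$, and for large $n$ the number $\beta_j$ counts the solutions of $u_1+\dots+u_j=0$ in $\mathcal S$. So the CLT over convex sets requires that $\mathcal S$ have $o(n)$ additive triples and $o(n^2)$ additive quadruples. Suppose that $\mathcal S$ is a union of $d/D$ blocks of size $D\ge2$ with linearly independent spans.
\begin{enumerate}[label=(\roman*)]
\item If each block is a subspace with the origin removed, then $\beta_3=d(D-1)$ and $\beta_4\le dD^2+3d^2$. The necessary condition is $dD=o(n)$.
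\item If each block is an affine subspace not containing the origin, then $\beta_3=0$ and $\beta_4=dD^2+3d(d-D)$. The necessary condition is $\sqrt d\,D=o(n)$.
\end{enumerate}
Taking $D$ of the order of a power of $d$ gives the condition $d=o(n^\alpha)$ for every $\alpha\in[1/2,1)$ in the first family, and for every $\alpha\in[2/3,1)$ in the second, where the skewness vanishes. By Theorem \ref{thm:smooth}, these rates are necessary and sufficient after a fixed Gaussian component is added.

Half spaces and balls do not see these differences. If $\|X\|^2\le d$, the univariate Berry--Esseen theorem gives $\rho_{n,\A^{hs}}\lesssim\sqrt{d/n}$. Zhilova \cite[Theorem 2.1]{Zh2} proves $\rho_{n,\A^{ball}}^2\lesssim n^{-1}\sup\E(X^\top BX)^2$, where the supremum is over $B\succeq0$ with $\|B\|=1$, and this supremum is at most $d$. So in all the examples above the CLT holds over both of these classes.

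Theorems \ref{thm:main} and \ref{thm:smooth} together also give, for every distribution with mean zero and identity covariance and every $\sigma\in(0,1)$,
\[
d_{TV}(T_n^\sigma,Z)\le C_\sigma(\rcon+\tau_n).
\]
When $\tau_n\to0$, the CLT over convex sets therefore implies the CLT over all Borel sets after any fixed amount of Gaussian smoothing. By Theorem \ref{thm:lat}, the converse is false.

The condition $\tau_n\to0$ is a real restriction on our results. If $\max_j\E|X_{1j}|^q\le K$ for some $q>2$, then $\tau_n\le d/n+Kd^{q/2}n^{1-q/2}$, so the condition holds for $d=o(n^{1-2/q})$. This range extends beyond $d=o(\sqrt n)$ for every $q>4$, but a fourth moment bound alone does not guarantee more than $d=o(\sqrt n)$. We do not know whether the tail term can be removed from Theorem \ref{thm:main}. We also leave open the following extension of Theorem \ref{thm:her}:
\begin{quote}
For every $k$, is there a constant $c_k>0$ such that each symmetric tensor $\T$ of order $k$, in any dimension, admits a convex set $A$ with $|\E\one_A(Z)\langle\T,\He_k(Z)\rangle|\ge c_k\|\T\|$?
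\end{quote}

\end{document}
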